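# How Finely Must Packets Be Split for Successive Omniscience?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In successive local omniscience (SLO) and successive global omniscience (SGO), $n$ users form $\ell$ nested groups, which are served one after another over a broadcast channel. The optimal rates are attained by splitting each packet into equal chunks and coding over a large field. We ask how many chunks an arbitrary instance can require, and what is lost by using fewer. For exact optimality, the worst-case number is Landau's function $g(n-1)=e^{(1+o(1))\sqrt{n\ln n}}$ in SLO, and it is $n^{(1/2+o(1))n}$ in SGO. For approximate optimality, the number of users is irrelevant. With $t$ chunks, any SGO schedule can be matched within a factor $1+5/t$ in the cumulative sum-rates of its first and last rounds, which for two groups is the whole schedule. The order $1/t$ cannot be improved. For any $\ell$ and $t\ge2$, all rounds can be matched simultaneously within a factor $1+O((\log t)/t)$.

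## I. Introduction

In cooperative data exchange (CDE) [1], a special case of communication for omniscience [2], each of $n$ users holds some of $k$ packets, and the users broadcast coded packets until all of them know everything. Building on successive omniscience [3], Heidarzadeh and Sprintson [4] introduced two versions with nested groups $N_1\subsetneq\dots\subsetneq N_\ell$. In round $l$ of SLO, the users in $N_l$ learn, unaided, all the packets that they hold between them. In round $l$ of SGO they learn all $k$ packets, and any user may help.

Both problems are solved in [4] by linear programming, under the assumption that a packet can be cut into any number of chunks. For two groups and randomly distributed packets, the chunk counts $n_1-1$ for SLO and $\mathrm{lcm}(n_1-1,n-n_1)$ for SGO are read off there from closed-form solutions, where $n_1=|N_1|$. A packet has finite length, so it is natural to ask what this assumption costs on other instances.

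For CDE the answer is known. At most $n-1$ chunks attain the optimum, and unsplit packets attain its ceiling [5], [6]. Li and Gastpar [7] solved SLO for unsplit packets, and Ding et al. [8] found nested groups for which SLO costs no more than CDE.

The first round of SGO is data exchange with helpers. Its fractional optimum can be computed in polynomial time [9], and its integer version was studied for pairwise shared packets in [10]. The general rounding bound known to us comes from rounding every rate up (cf. [5]). This loses up to $n/t$ with $t$ chunks, which says little when there are many more users than missing packets.

### A. Our Contributions

We determine the worst-case number of chunks needed for optimality, exactly for SLO and up to a factor $1+o(1)$ in the exponent for SGO (Theorems 1 and 2). Both numbers are superpolynomial in $n$.

Our main result is that $\Theta(1/\epsilon)$ chunks are sufficient, and in the worst case necessary, to bring two-group SGO within a factor $1+\epsilon$ of its optimum, whatever $n$ and $k$ are (Theorems 3 and 4). The same holds for the first and last rounds with any number of groups, and hence for data exchange with helpers. One more logarithmic factor covers all the intermediate rounds (Theorem 5).

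The upper bounds use iterative rounding [11]. The main step combines it with the merging of users, a device used for CDE without helpers in [6], [12]. The halving recursion behind Theorem 5 is in the spirit of [13].

## II. Problem Setup

Let $N=\{1,\dots,n\}$ and $N_l=\{1,\dots,n_l\}$, where $1<n_1<\dots<n_\ell=n$. User $i$ holds a set $X_i$ of packets. Write $X_B=\bigcup_{i\in B}X_i$, $k=|X_N|$ and $k_l=|X_{N_l}|$. The number of packets that $B$ lacks is
$$d(B)=k-|X_B|.$$
The function $d$ is nonnegative, nonincreasing and supermodular. For a vector $r$, write $r(B)=\sum_{i\in B}r_i$.

A *schedule* is a sequence $0\le r^{(1)}\le\dots\le r^{(\ell)}$ in $\mathbb R^N$, where $r^{(l)}_i$ is the total rate of user $i$ in the first $l$ rounds. Its *completion times* are the cumulative sum-rates $T_l=r^{(l)}(N)$. In SLO, $r^{(l)}$ must vanish outside $N_l$ and satisfy
$$r^{(l)}(B)+k_l-|X_B|\le T_l\qquad\text{for all }\emptyset\ne B\subseteq N_l.\tag{1}$$
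In SGO, it must satisfy
$$r^{(l)}(B)+d(B)\le T_l\qquad\text{for all }B\subseteq N\text{ meeting }N_l.\tag{2}$$
These are the cut-set constraints of [4, Theorems 1 and 2], written for the complementary sets and including those implied by earlier rounds.

A *$t$-schedule* is a schedule with all entries in $\frac1t\mathbb Z$. Over a sufficiently large field, these are exactly the rates achievable with $t$ chunks per packet [4], [5].

The optimum $(T_1^*,\dots,T_\ell^*)$ is the lexicographically least vector of completion times. The *chunk number* of an instance is the least $t$ for which a $t$-schedule attains the optimum. Let $\chi_{\rm SLO}(n)$ and $\chi_{\rm SGO}(n)$ be the largest chunk numbers over all instances with $n$ users, with any packets and any nested groups.

## III. Exact Optimality

Landau's function $g(m)$ is the largest least common multiple of positive integers with sum at most $m$. It satisfies $\ln g(m)\sim\sqrt{m\ln m}$ [14].

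**Theorem 1.** *For every $n\ge2$, $\chi_{\rm SLO}(n)=g(n-1)$.*

**Theorem 2.** *We have $n^{(1/2-o(1))n}\le\chi_{\rm SGO}(n)\le n^{n/2}$. The lower bound holds for $\ell=2$, even if only $T_1^*$ has to be attained.*

The two theorems have different causes. In SLO, each round contributes a small denominator, and these accumulate. In SGO, one round with helpers can encode an ill-conditioned system of linear equations.

## IV. A Fixed Number of Chunks

In SLO, using $t$ chunks delays every completion time by less than $1/t$ (Lemma 4 below). In SGO the delay can grow with the instance, but it is controlled by the length of the first round.

**Theorem 3.** *For every SGO schedule with completion times $T_1,\dots,T_\ell$ and every $t\ge1$, there is a $t$-schedule whose completion times satisfy*
$$T_1'\le T_1+\frac{5T_1}{t},\qquad T_\ell'\le T_\ell+\frac{5T_1}{t}.$$

**Theorem 4.** *For every $t\ge1$ there are SGO instances with $\ell=2$, $n_1=4$ and arbitrarily large $T_1^*$ in which every $t$-schedule has*
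$$T_1\ge\Big(1+\frac1{60t}\Big)T_1^*.$$

In particular, it does not help to choose $t$ highly divisible.

**Theorem 5.** *For every SGO schedule with completion times $T_1,\dots,T_\ell$ and every $t\ge2$, there is a $t$-schedule with*
$$T_l'\le T_l+\frac{(4\lceil\log_2t\rceil+6)\,T_1}{t}\qquad\text{for all }1\le l\le\ell.$$

We do not know whether the logarithm is needed for the intermediate rounds. We have not optimized the constants.

## V. Proofs

We first record three tools. We then prove Theorem 1, the rounding results (Theorems 3 and 5), and finally Theorems 4 and 2, which share a construction.

### A. Tools

The first lemma is the standard greedy argument for Dilworth truncation [15].

**Lemma 1.** *Let $b$ be an integer-valued function on the nonempty subsets of a finite set $A$, submodular on intersecting pairs. Let $\emptyset\ne C\subseteq A$, and let $w\in\mathbb Z^C$ satisfy $w(P)\le b(P)$ for all nonempty $P\subseteq C$, with equality for $P=C$. Then $w$ extends to a vector in $\mathbb Z^A$ with $w(P)\le b(P)$ for all nonempty $P\subseteq A$ and*
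$$w(A)=\sum_{P\in\mathcal P}b(P)$$
*for some partition $\mathcal P$ of $A$ that has $C$ inside one part.*

*Proof.* Give the new coordinates very negative values, and then raise each in turn as far as the constraints allow. Every element now lies in a tight set, and $C$ is tight. The union of two intersecting tight sets is tight, so the maximal tight sets form the required partition. ∎

The second lemma reduces SGO to a single vector. Once user 1 knows everything, it can make all remaining transmissions.

**Lemma 2.** *Let $T_1\le\dots\le T_\ell$ and $r\ge0$. Suppose that*

*(a) $r(N\setminus B)\ge d(B)$ whenever $1\in B$, and*

*(b) $r(B)+d(B)\le T_l$ whenever $B$ meets $N_l$.*

*Then adding $T_l-r(N)$ to the first coordinate of $r$, for $l=1,\dots,\ell$, gives an SGO schedule with completion times $T_l$. Conversely, the vector $r^{(1)}$ of any SGO schedule satisfies (a) and (b).*

*Proof.* Condition (b) with $B=N$ gives $T_l\ge r(N)$. Constraint (2) follows from (a) if $1\in B$, and from (b) otherwise. The converse follows from (2) and $r^{(1)}\le r^{(l)}$. ∎

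We identify sets with their indicator vectors and use two standard uncrossing facts [11].

- A family closed under union and intersection is spanned by any maximal chain in it.
- A family closed under union and intersection of intersecting members is spanned by any maximal laminar subfamily.

When rates are counted in chunks, we write $f=td$ and
$$\phi_y(B)=y(B)+f(B).$$
The function $\phi_y$ is supermodular.

**Lemma 3.** *Let $y\ge0$ and $i\in N$, and suppose that $\phi_y(B)\le D$ for all $B\ni i$. The sets $B\ni i$ with $\phi_y(B)=D$ are closed under union and intersection. Restricted to the support of $y$, their rank is at most the number of values that $f$ takes on them.*

*Proof.* Closure follows from supermodularity, so a maximal chain spans the family. Two members of the chain with the same value of $f$ have the same $y$-sum, and hence agree on the support of $y$. ∎

### B. Proof of Theorem 1

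Set $N_0=\{1\}$ and $n_0=1$, and define
$$I_l=\min_{\mathcal P}\frac{\sum_{P\in\mathcal P}|X_P|-k_l}{|\mathcal P|-1},\qquad J_l=\min_{m\le l}I_m.$$
Here $\mathcal P$ ranges over the partitions of $N_l$ into at least two parts that have $N_{l-1}$ inside one part. The next lemma is a partition form of known solutions ([6] for one round, [7, Theorem 6] for unsplit packets; see also [3]). We prove it because we need the denominators.

**Lemma 4.** *In SLO, $T_l^*=k_l-J_l$. For every $t$, some $t$-schedule has completion times $\lceil tT_l^*\rceil/t$.*

*Proof.* With $\kappa_l=k_l-T_l$, constraint (1) reads
$$r^{(l)}(B)\le|X_B|-\kappa_l,\quad\text{with equality for }B=N_l.\tag{3}$$
Summing over a partition gives $\kappa_l\le I_l$. For $l\ge2$, taking $B=N_{l-1}$ and using $r^{(l)}\ge r^{(l-1)}$ gives $\kappa_l\le\kappa_{l-1}$. Hence every schedule has $\kappa_l\le J_l$.

Conversely, let $\kappa_l=\lfloor tJ_l\rfloor/t$. For $l=1$, start from the value $|X_1|-\kappa_1$ on $N_0$. For $l\ge2$, start from $r^{(l-1)}$ with $\kappa_{l-1}-\kappa_l$ added to its first coordinate. In both cases the inequalities in (3) hold inside $N_{l-1}$, and $N_{l-1}$ is tight.

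Lemma 1, scaled by $t$, extends this vector to $N_l$. Since $\kappa_l\le I_l$, its total is at least $k_l-\kappa_l$, so (3) holds. Comparing $B=N_l$ with $B=N_l\setminus\{i\}$ shows that every coordinate is nonnegative. This gives a $t$-schedule, and $\kappa_l=J_l$ for all $l$ when $t$ is a common denominator of the $J_l$. ∎

The chunk number is therefore the least common multiple of the denominators of $J_1,\dots,J_\ell$. Each $J_l$ equals some $I_m$. The denominator of $I_m$ is at most $n_m-n_{m-1}$, and these bounds sum to $n-1$. Thus $\chi_{\rm SLO}(n)\le g(n-1)$.

For equality, choose positive integers $m_1,\dots,m_\ell$ with sum $n-1$ and least common multiple $g(n-1)$, and let $n_l-n_{l-1}=m_l$. For each $l$, arrange $G_l=\{1\}\cup(N_l\setminus N_{l-1})$ on a cycle with $m_l+1$ edges (two parallel edges if $m_l=1$). Create one packet for each edge, held by its two ends, and $\ell-l$ further packets held by all of $G_l$.

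A packet of $X_{N_l}$ contributes to the numerator of $I_l$ one less than the number of parts that hold it. Only the packets created for $G_l$ contribute a nonzero amount. A partition with $p\ge2$ parts cuts at least $p$ edges of the cycle, and the finest admissible partition has $p=m_l+1$ and cuts exactly $p$. Hence
$$I_l=\ell-l+1+\frac1{m_l}.$$
This sequence is decreasing, so $J_l=I_l$ has denominator $m_l$. ∎

### C. Proof of Theorem 3

Suppose that the first group has $m$ users, each lacking at most $\delta$ packets. Rounding down a vertex solution will lose at most $2m\delta$ chunks. If the deadline is extended by $4\delta$ chunks, then each of the $m$ users can afford to send $4\delta$ more, which covers the loss. These extra transmissions may be partly redundant. In that case we show that some of the $m$ users can be merged without any further extension of the deadline.

Write $N=A\cup H$, a disjoint union with $A\ne\emptyset$. For integers $S$ and $S'$, call $y\ge0$ *$(S,S')$-feasible* if $y(N)=S$ and
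$$\phi_y(B)\le S\ \text{ for all }B\text{ meeting }A,\qquad \phi_y(B)\le S'\ \text{ for all }\emptyset\ne B\subseteq H.$$

**Lemma 5.** *Suppose that every user in $A$ lacks at most $\delta$ packets, where $\delta$ is an integer, and let $z\in\mathbb Z_{\ge0}^H$. If there is an $(S,S')$-feasible $y$ with $y|_H\ge z$, then there is an integer $(S+4\delta,S'+4\delta)$-feasible $x$ with $x|_H\ge z$.*

*Proof.* We use induction on $m=|A|$.

*Step 1: few fractional coordinates.* Choose $y$ to be a vertex of the polytope described in the hypothesis, and let $Y$ be its set of non-integer coordinates. No coordinate bound is tight on $Y$. The tight sets, among which we count $N$, therefore have rank $|Y|$ when restricted to $Y$.

The tight subsets of $H$, together with $N$, are spanned by a laminar subfamily, and each of its members has an integer $y$-sum. Remove from each member the smaller members that it contains. This gives disjoint sets with the same span and with integer $y$-sums. None of them can contain exactly one element of $Y$, so their rank on $Y$ is at most $|Y|/2$.

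For $i\in A$, the function $f$ takes at most $\delta+1$ values on sets containing $i$. By Lemma 3, the tight sets containing $i$ have rank at most $\delta+1$ on $Y$, and they include $N$, which has been counted. Hence $|Y|\le|Y|/2+m\delta$, that is,
$$|Y|\le2m\delta.$$

If $m=1$, round $y$ up and then increase one coordinate until the total is $S+4\delta$. No set gains more than $4\delta$, so this proves the lemma.

Now let $m\ge2$. Replace $z$ by $\lfloor y|_H\rfloor\ge z$, so that $y(H)-z(H)\le2m\delta$. Put $D=S+4\delta$.

*Step 2: a first attempt.* For $z'\in\mathbb Z_{\ge0}^H$ and $\emptyset\ne P\subseteq A$, define
$$\tau_{z'}(P)=\max_{F\subseteq H}\big[z'(F)+f(P\cup F)\big].$$
If $z''\le z'$ and $P\cap Q\ne\emptyset$, then
$$\tau_{z'}(P)+\tau_{z''}(Q)\le\tau_{z'}(P\cup Q)+\tau_{z''}(P\cap Q).\tag{4}$$
To see this, take maximizers $F$ and $G$ for the two terms on the left. Then use the supermodularity of $f$ and the inequality $z'(F)+z''(G)\le z'(F\cup G)+z''(F\cap G)$.

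It suffices to find an integer $z'\ge z$ that meets the bound $S'+4\delta$ on the nonempty subsets of $H$, and $w\in\mathbb Z^A$, such that
$$w(P)\le D-\tau_{z'}(P)\ \text{ for all }\emptyset\ne P\subseteq A,\qquad w(A)+z'(H)\ge D.\tag{5}$$
Indeed, we can then lower $w$ until the total is $D$ and take $x=(w,z')$. For $i\in A$, the set $N\setminus\{i\}$ meets $A$, and its constraint gives $w_i\ge f(N\setminus\{i\})\ge0$.

Try $z'=z$ and $w_i=D-\tau_z(\{i\})$. Feasibility of $y$ gives $y_i+\tau_z(\{i\})\le S$, so $w_i\ge y_i+4\delta$. Therefore
$$w(A)+z(H)\ge S+4m\delta-2m\delta\ge D.$$
If the inequalities in (5) hold for all $P$, we are done. Otherwise let $C$ be an inclusion-minimal set that violates one. Then $|C|\ge2$. Lower one coordinate in $C$ so that
$$w(P)\le D-\tau_z(P)\ \text{ for all }\emptyset\ne P\subseteq C,\quad\text{with equality for }P=C.\tag{6}$$

*Step 3: merging.* Replace the users in $C$ by one user who holds $X_C$. After its coordinates in $C$ are added together, $y$ is still $(S,S')$-feasible. By induction, the merged instance has an integer $(D,S'+4\delta)$-feasible vector $x$ with $x|_H\ge z$. Choose one with $x(H)$ least, and put $z'=x|_H$. We claim that
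$$\tau_{z'}(C)=\tau_z(C).\tag{7}$$

Let $F$ be an inclusion-minimal maximizer for $\tau_{z'}(C)$, and let $B_0=C\cup F$. If (7) fails, then $z'_h>z_h$ for some $h\in F$. For every $B\supseteq C$ with $h\notin B$, minimality of $F$ gives $\phi_x(B\cap B_0)\le\phi_x(B_0)-1$. Hence
$$\phi_x(B)\le\phi_x(B\cup B_0)+\phi_x(B\cap B_0)-\phi_x(B_0)\le D-1.$$
We can therefore move one chunk from $h$ to the merged user and remain feasible. This contradicts the choice of $x$ and proves (7).

*Step 4: unmerging.* Apply (4) with $z''=z$ and $Q=C$. Together with (7), it gives $\tau_{z'}(P)=\tau_z(P)$ for all nonempty $P\subseteq C$. So (6) holds with $z'$ in place of $z$.

By (4), the function $b=D-\tau_{z'}$ is submodular on intersecting pairs. Lemma 1 extends $w|_C$ to $A$ and supplies a partition $\mathcal P$. As $C$ lies inside one part, every part is a set of users of the merged instance. Feasibility of $x$ now gives
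$$w(A)=\sum_{P\in\mathcal P}\big(D-\tau_{z'}(P)\big)\ge\sum_{P\in\mathcal P}x(P)=D-z'(H).$$
Thus (5) holds. ∎

To prove Theorem 3, let $\delta=\max_{i\in N_1}d(\{i\})$, so that $\delta\le T_1$. If $\delta=0$, apply Lemma 2 to $r=0$ and the integer times $\max_{i\in N_l}d(\{i\})\le T_l$. Nothing is lost in this case.

Otherwise take $A=N_1$, $S=\lceil tT_1\rceil$ and $S'=\lceil tT_\ell\rceil$. The vector $tr^{(1)}$, with $S-tT_1$ added to its first coordinate, is $(S,S')$-feasible. Lemma 5 with $z=0$ gives an integer vector $x$. Apply Lemma 2 to $x/t$, with $T_1'=(S+4\delta)/t$ and $T_l'=(S'+4\delta)/t$ for $l\ge2$. The first and last rounds are delayed by at most $(4\delta+1)/t\le5T_1/t$. ∎

### D. Proof of Theorem 5

As above, we may assume that $\delta\ge1$, and hence that $T_1\ge1$. Put $S=tT_1$ and $K=T_1+1\le2T_1$. Let $l(i)$ be the index of the smallest group containing $i$. For $s\ge0$, define the deadlines
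$$D_1^s=S,\qquad D_i^s=tT_{l(i)}+2Ks\quad(i\ge2).$$
We construct vectors $y^s\ge z^s\ge0$, with $z^s$ integer, such that
$$y^s(N)=S,\qquad\phi_{y^s}(B)\le D_i^s\quad\text{whenever }i\in B.\tag{8}$$
Write $u_s=S-z^s(N)$. Start with $y^0=tr^{(1)}$ and $z^0=0$.

Given stage $s$, write $D_i=D_i^{s+1}$. Consider the polytope of vectors $y\ge z^s$ that satisfy (8) with these deadlines. It contains $y^s$. Let $y$ be a vertex that minimizes $\sum_iD_iy_i$, and let $Y=\{h:y_h>z_h^s\}$. We show that
$$|Y|\le u_s/2+K.\tag{9}$$

Call $B$ *$i$-tight* if $i\in B$ and $\phi_y(B)=D_i$. Call $i$ *critical* if an $i$-tight set exists. In that case let $B_i$ be the smallest one, which exists by Lemma 3, and put $Y_i=B_i\cap Y$. A critical user $i$ has three properties.

1. *Every tight set containing $i$ contains $B_i$.* If $B\ni i$ is $j$-tight, then $\phi_y(B\cup B_i)\le D_j=\phi_y(B)$. Supermodularity gives $\phi_y(B\cap B_i)\ge\phi_y(B_i)$, so $B\cap B_i$ is $i$-tight and equals $B_i$.

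2. *Every $h\in Y_i$ is critical, with $D_h=D_i$ and $Y_h\subseteq Y_i$.* We have $D_h\ge\phi_y(B_i)=D_i$. By property 1, a small amount of rate can be moved from $h$ to $i$. This would improve the objective if $D_h>D_i$. So $D_h=D_i$, and $B_i$ is $h$-tight.

3. *If $i\ge2$, then $(y-z^s)(Y_i)\ge2K$ and $1\notin Y_i$.* The first claim follows from $\phi_{z^s}(B_i)\le D_i^s=D_i-2K$. The second follows from property 2 and $D_1<D_i$.

By properties 2 and 3, the inclusion-minimal sets among the $Y_i$ with $i\ge2$ are pairwise disjoint, and there are at most $u_s/(2K)$ of them. Select one user from each, and also select user 1. By property 2, every tight set is $h$-tight for a selected user $h$. This includes $N$, which is 1-tight.

On the $h$-tight sets, $f(B)=D_h-y(B)$ is a multiple of $t$ lying in an interval of length $tT_1$. It therefore takes at most $K$ values. Since $y$ is a vertex, the tight sets have rank $|Y|$ on $Y$. Lemma 3 gives $|Y|\le K\big(u_s/(2K)+1\big)$, which is (9).

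Set $y^{s+1}=y$ and $z^{s+1}=\lfloor y\rfloor$. Both $u_{s+1}$ and the number of non-integer coordinates of $y^{s+1}$ are at most $|Y|$. As $u_0\le tK$, induction bounds both by $2K+tK\,2^{-s-1}$.

For $s=\lceil\log_2t\rceil\ge1$, the vector $y^s$ thus has at most $3K$ non-integer coordinates. Let $r=\lceil y^s\rceil/t$. Condition (a) of Lemma 2 follows from (8) with $i=1$. Condition (b) holds with the times
$$T_l'=\frac{\lfloor tT_l+(2s+3)K\rfloor}{t}.$$
Since $K\le2T_1$, this proves the theorem. ∎

### E. Proofs of Theorems 4 and 2

Consider a system of equations of the form $v(P)=c$, where $P$ is a subset of a finite set $E$ of variables and $c$ is a nonnegative integer. Call the system *$m$-colorable* if its equations can be divided into $m$ classes so that the equations in each class have disjoint sets of variables. The *residual* of a vector $v$ is the sum of $|v(P)-c|$ over all equations.

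**Lemma 6.** *Let $m\ge2$, and let an $m$-colorable system have a solution $v^*\ge0$. Then there is an SGO instance with $\ell=2$, $n_1=m$, $n=m+|E|+1$ and $T_1^*=\lceil v^*(E)\rceil$, whose users include $E$, such that in every schedule the residual of $r^{(1)}|_E$ is at most $m(m-1)(T_1-T_1^*)$.*

*Proof.* Enlarge $E$ by one variable whose value brings the total of $v^*$ up to $\Delta=\lceil v^*(E)\rceil$. To each class add one equation for the sum of the variables that it does not use, with the value given by $v^*$. That value is a nonnegative integer. Class $i$ is now a partition $\mathcal P_i$ of $E$, with right-hand sides $c_{i,P}$ that sum to $\Delta$.

Let $N_1=\{1,\dots,m\}$ and $N=N_1\cup E$. For every $i\in N_1$ and $P\in\mathcal P_i$, create $c_{i,P}$ packets, held by the users in $P$ and by those in $N_1\setminus\{i\}$.

User $i\in N_1$ lacks $\Delta$ packets, so $T_1^*\ge\Delta$. Extend $v^*$ by zero on $N_1$. For every $B\ni i$,
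$$d(B)\le\sum_{P\in\mathcal P_i:\ P\cap B=\emptyset}c_{i,P}\le v^*(N\setminus B).$$
Lemma 2, with $T_2$ large, now shows that $T_1^*=\Delta$.

For any schedule, put $r=r^{(1)}$, $\epsilon=T_1-\Delta$ and $o_i=\sum_{P\in\mathcal P_i}(r(P)-c_{i,P})^+$. Apply (2) to the set consisting of $i$ and all parts $P\in\mathcal P_i$ with $r(P)>c_{i,P}$. This gives $r_i+o_i\le\epsilon$. The residual of class $i$ equals
$$2o_i+\Delta-r(E)=2o_i+r(N_1)-\epsilon.$$
Since $m\ge2$, the sum over $i$ is at most $m\sum_{i\in N_1}(o_i+r_i)-m\epsilon\le m(m-1)\epsilon$. ∎

*Proof of Theorem 4.* Choose $h$ with $2t\le2^h<4t$. Take a complete binary tree with levels $1,\dots,h$, so that level $j$ has $2^{j-1}$ nodes. Give each node $\nu$, with parent $\pi$, three variables and three equations:
$$a_\nu+s_\nu=1,\qquad b_\nu+s_\nu=1,\qquad a_\nu+b_\nu+s_\pi=1.$$
At the root the term $s_\pi$ is omitted.

The system is 4-colorable. The first and second equations form one class each. The third equations form two classes, one for the right children and one for all other nodes. A solution is $a_\nu=b_\nu=1-s_\nu=2^{-j}$ on level $j$, and its total is $2^h-1+h/2\le5t$.

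We claim that every vector with entries in $\frac1t\mathbb Z$ has residual at least 1. On level $j$ put $e_\nu=1-s_\nu-2^{-j}$, and take $e_\pi=0$ at the root. Let $R_\nu$ be the residual of the three equations at $\nu$. Subtracting the first two equations from the third gives
$$2|e_\nu|\le|e_\pi|+R_\nu.$$
Summing level by level, we obtain
$$\sum_{\text{leaves }\nu}|e_\nu|\le\frac12\sum_\nu R_\nu.$$
Since $2^{-h}\le1/(2t)$, each of the $2^{h-1}$ leaves has $|e_\nu|\ge2^{-h}$. This proves the claim.

Apply Lemma 6 to $q$ disjoint copies of the system. Then $q\le T_1^*\le5tq$, and every $t$-schedule has
$$T_1-T_1^*\ge\frac q{12}\ge\frac{T_1^*}{60t}.\qquad∎$$

*Proof of Theorem 2.* For the upper bound, let $r^*$ be the first vector of an optimal schedule. Let $B_l$ maximize $r^*(B)+d(B)$ over the sets meeting $N_l$, where we may take $B_1=N$. Consider the polyhedron of vectors $r\ge0$ with
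$$r(B)+d(B)\le r(B_l)+d(B_l)\qquad\text{for all }l\text{ and all }B\text{ meeting }N_l.$$
By Lemma 2, each of its points gives a schedule with completion times $r(B_l)+d(B_l)$. The polyhedron contains $r^*$, whose times are at most $T_l^*$. The lexicographic minimum of these affine functions is therefore the optimum, and it is attained at a vertex.

A vertex solves a nonsingular $n\times n$ system with coefficients in $\{0,\pm1\}$ and an integer right-hand side. By Cramer's rule and Hadamard's inequality, its entries have a common denominator of at most $n^{n/2}$.

For the lower bound we use a theorem of Alon and Vũ [16]: for every $p$ there is an invertible $p\times p$ matrix $M$ with entries in $\{0,1\}$ whose inverse has an entry $\alpha=(M^{-1})_{ij}$ with $|\alpha|\ge p^{(1/2-o(1))p}$. Encoding $M$ directly would put about half of the users in the first group. We avoid this by chaining $q$ smaller copies.

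The variables are a scalar $\xi_0$ and vectors $v^1,\dots,v^q\in\mathbb R^p$. Write $\xi_s=v_i^s$ for $s\ge1$, and let $\mathbf e_j$ be the $j$th unit vector. Impose
$$Mv^s+\xi_{s-1}\mathbf e_j=0\quad(1\le s\le q),\qquad\xi_q=1.$$
All coefficients are 0 or 1. The equations give $\xi_s=-\alpha\xi_{s-1}$, so there is a unique solution, and it has $\xi_0=(-\alpha)^{-q}$. This nonzero rational number has denominator at least $|\alpha|^q$.

Let $v^*$ consist of the fractional parts of the solution, and change the right-hand sides so that $v^*$ solves the system. The new right-hand sides are nonnegative integers. The solution is still unique, and its denominators are unchanged.

This system is $(p+2)$-colorable. Each row index other than $j$ gives one class. The equations from row $j$ give two classes, according to the parity of $s$. The equation for $\xi_q$ forms the last class.

Lemma 6 yields an instance with $(q+1)p+4$ users in which $T_1=T_1^*$ forces $r^{(1)}$ to agree with $v^*$ on the variables. Hence at least $|\alpha|^q$ chunks are needed to attain $T_1^*$.

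Given $n$, take $q=\lceil\ln n\rceil$ and $p=\lfloor(n-4)/(q+1)\rfloor$. To reach exactly $n$ users, add variables of value zero that occur in no equation. Since $qp=(1-o(1))n$ and $\ln p=(1-o(1))\ln n$, we obtain $|\alpha|^q\ge n^{(1/2-o(1))n}$. ∎
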